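# When is scaling up models of language evolution easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated Bayesian language learning is NP-hard, which puts in doubt both its simulation and its explanatory value for large vocabularies. We show that cultural transmission can itself remove this obstacle. We assume one type of speaker, who uses the words in their lexicon markedly more often than other words. Suppose each referent has at most $q$ candidate entries and interacts with at most $\Delta$ other referents. If the parent's lexicon fits the bias (for instance, is drawn from it), then order $\log(q\Delta)$ mentions per referent suffice for learning in polynomial time with high probability. This holds for maximizers and samplers, at every vocabulary size, however strong the bias is. Unless NP = RP, the logarithmic dependence on $\Delta$ is optimal. For narrower bottlenecks, we bound the cost of sampling in terms of the number of generations that evolution needs to converge, provided it converges whatever background corpus the learners share. The exponent in this bound is optimal up to a constant factor for black-box biases.

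**Keywords:** language evolution, iterated learning, transmission bottleneck, computational complexity, tractability

## Introduction

> *How the poverty of the stimulus solves the poverty of the stimulus*
>
> Title of Zuidema (2003)

Iterated Bayesian learning explains properties of languages as the outcome of repeated inference. Woensdregt et al. (2021) proved that this inference is NP-hard. They concluded that findings from toy simulations cannot be checked at a realistic scale, and that the models ask children to do something no physical system can do. They called for explicit constraints under which learning and evolution are provably tractable.

One could simplify the bias until inference is easy on all data. The price is high, since interactions between words give a lexicon its structure, and even sparse pairwise interactions make the worst case NP-hard. We look for constraints in the transmission process instead. A child's data come from a speaker whose lexicon was shaped by the same bias, and the resulting chain is usually assumed to converge. Both facts have computational consequences.

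For a single type of speaker whose usage reliably reflects their lexicon, we prove three things.

1. **Above a critical bottleneck, transmitted data are easy.** If the parent fits the bias, the number of mentions needed per referent is logarithmic in the number of its candidate entries and interaction partners. It does not otherwise depend on vocabulary size, or on the strength of the bias.
2. **The order of this threshold is optimal**, unless NP = RP. With a small enough constant in front of the logarithm, learning is hard even from a parent drawn from the bias.
3. **Below the threshold, the speed of evolution bounds the cost of learning.** If chains of samplers converge in polynomially many generations under every background corpus, then sampling is polynomial, even if those chains use only a fixed fraction of the critical bottleneck.

## Models of language evolution and their tractability

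Griffiths and Kalish (2007) showed that a chain of posterior samplers is a Gibbs sampler whose stationary distribution is the bias. Rafferty, Griffiths and Klein (2014) studied how quickly it converges. Kirby, Dowman and Griffiths (2007) showed that maximizers can amplify weak biases. These analyses take the learner's computation for granted. Zuidema (2003) argued that transmission makes languages learnable. Our first theorem gives a complexity-theoretic form of that idea.

The closest mathematical work lies outside linguistics. Helmuth, Perkins and Petti (2023) sample from Ising models whose random fields are strong relative to the interactions. Our first theorem allows interactions that are arbitrarily stronger than the evidence. Kovalev and Pryadko (2013) and Gottesman (2014) count error clusters to show that minimum-weight decoding of sparse codes succeeds at low noise, without making that decoding efficient in general. We borrow their counting argument and add efficient algorithms for arbitrary weights.

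Several other tools are borrowed. Exchanging disagreement components goes back to van den Berg (1993). Galanis and Štefankovič (2026) turn small disagreement components into weak mixing inequalities, and Huang, Mohanty, Rajaraman and Wu (2024) combine such inequalities with annealing. Lemmas A–C below are versions of these tools. Theorem 4 uses localization (Chen & Eldan, 2022) and is related to the passage from block updates to local updates in Chen, Liu and Vigoda (2021). Unlike the latter, it assumes neither spectral independence nor bounded marginals.

## Computational-level model of language evolution

We follow Woensdregt et al. (2021), with three specializations. There is one agent type, as in their Theorem 2. Referential intentions are drawn independently. Learners take production error into account.

**Lexicons and biases.** There are $n$ referents and a set $S$ of signals. Each referent has a listed menu of at most $q$ entries, where an entry is a set of signals. A lexicon $l$ chooses an entry $l(r)$ for each referent $r$. We write $\mathrm{diff}(l,x)$ for the set of referents on which two lexicons differ.

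The bias is proportional to a weight $w(l)$, a product of non-negative integer-valued factors. Each factor is given by a circuit and a list of the referents it reads. Factors may be zero or exponentially large. A lexicon is *admissible* if $w(l)>0$.

**Production.** A speaker picks a referent with probability $p(r)$ and a signal with probability $P(s\mid r,l)$. These rational probabilities are also given by circuits. They include production error, so $P(s\mid r,l)\ge\eta>0$. Throughout, speakers are *transparent*: for given numbers $0<a_0<a_1\le1$,

$$P(s\mid r,l)\ge a_1\ \text{ if } s\in l(r),\qquad P(s\mid r,l)\le a_0\ \text{ otherwise.}$$

This covers literal and pragmatic speakers who use each of their signals reasonably often and other signals only by mistake. Speakers are *plain* if every entry is a single signal, which is replaced by a uniformly random other signal with probability $\varepsilon\in(0,1/4]$.

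**Interaction.** Join two referents if some factor, or some production probability, reads both. Let $\Delta\ge1$ bound the degree of this *interaction graph*. Every bias is allowed when $\Delta=n-1$.

**Exposure.** A child hears $b$ independent utterances. The *exposure* is

$$d=\tfrac14(\sqrt{a_1}-\sqrt{a_0})^2\; b\,\min_r p(r).$$

This is the expected number of mentions of the rarest referent, discounted for noise.

**Fit.** A fixed or random admissible parent lexicon $l$ has *misfit* at most $\beta\ge0$ if, for every set $W$ of referents,

$$\mathbb E\,B(W)\le(qe^{\beta})^{|W|},\qquad\text{where } B(W)=\sum_{x:\ \mathrm{diff}(x,l)=W}\frac{w(x)}{w(l)}.$$

A lexicon drawn from the bias has misfit 0. Indeed, $w(l)$ cancels in the expectation, and each $x$ is counted at most $q^{|W|}$ times. A lexicon of maximum weight also has misfit 0.

Call a bias *$\beta$-moderate* if $w(x)\le e^{\beta|\mathrm{diff}(x,l)|}w(l)$ for all admissible $x,l$. Such a bias combines preferences of bounded strength with any inviolable constraints. Under it, every admissible lexicon has misfit at most $\beta$.

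> **LANGUAGE LEARNING**
>
> **Input:** A model as above, a list $O$ of signal-referent pairs, and a tolerance $\delta\in(0,1)$. These define the posterior $\mu_O(l)\propto w(l)\prod_{(s,r)\in O}P(s\mid r,l)$.
>
> **Output (maximizer):** A lexicon that maximizes $\mu_O$ exactly.
>
> **Output (sampler):** A random lexicon whose distribution is within total variation distance $\delta$ of $\mu_O$.

> **CULTURAL LANGUAGE EVOLUTION**
>
> **Input:** A model, a population of admissible founder lexicons, a polynomial-time fitness function, and a number of generations.
>
> **Output:** A history in which each child picks a parent in proportion to fitness, hears $b$ utterances, and maximizes or samples from the posterior.

The number $N$ bounds the length of the model and of $O$, as well as $b$, $1/\eta$ and $b/d$.

## Computational complexity analyses

Full proofs are in the Supplementary Materials. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

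**Theorem 1.** *Let $O$ consist of $b$ utterances by a parent with misfit at most $\beta$. Suppose that either*

- *(a) $d\ge200(\beta+\ln(2q\Delta))$, or*
- *(b) speakers are plain and $d\ge200(\beta+\ln(2\Delta))$.*

*Then both versions of LANGUAGE LEARNING have algorithms that run in time $(N/\delta)^{O(1+(\ln q)/d)}$ and are correct with probability at least $1-\delta$ over the parent and $O$.*

In case (a) the time is polynomial, with an exponent that depends on no parameter. Case (b) lets every referent take any signal without requiring more exposure. Its time is polynomial for bounded $q$ and quasi-polynomial otherwise.

The origin of the data is essential. Take a bias that favours large independent sets in a graph of degree three, with two signals marking membership. It is moderate and has $\Delta=3$. Yet a child who hears both signals equally often for every referent must find a maximum independent set, which is NP-hard.

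The algorithms begin by trusting their first impression of the data far too much, and withdraw this trust gradually. We show that the problem can be solved by small repairs at every stage.

**Corollary 2.** *Suppose the exposure satisfies (a) or (b), and that either*

- *(i) $\beta=0$, learners are samplers, fitness is constant, and each founder is distributed according to the bias; or*
- *(ii) the bias is $\beta$-moderate, with any founders, any fitness function, and either kind of learner.*

*Then CULTURAL LANGUAGE EVOLUTION with $K$ agents in total can be simulated in time $(NK/\delta)^{O(1+(\ln q)/d)}$. For samplers, the whole history is within total variation distance $\delta$ of the ideal one. For maximizers, all children are exact with probability at least $1-\delta$.*

Case (ii) includes maximizing learners, production error and selection, the three ingredients of the original formalization. It also permits Zipfian frequencies. The next result shows that the required exposure has the right order.

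**Theorem 3.** *Unless NP = RP, Theorem 1(b) becomes false if 200 is replaced by 1/100. This holds for two signals, $\varepsilon=1/10$, uniform frequencies, a parent drawn from the bias, and $\Delta=O(\log^2n)$. In that setting no polynomial-time algorithm even finds an admissible lexicon with probability 1/2 for every model.*

Narrow bottlenecks therefore need a further constraint. A *background* is any fixed list $U$ of utterances that every child hears in addition to its parent, such as a written canon. A chain of samplers then has stationary distribution $\mu_U$. It *converges in $\tau$ generations* if, from every admissible founder, generation $\tau$ is within total variation distance $1/4$ of $\mu_U$.

**Theorem 4.** *Suppose the chain of samplers with exposure $d$ converges in $\tau\ge1$ generations under every background. Put*

$$D=\left\lceil \frac{2\ln(2q\Delta^2)}{d}\right\rceil .$$

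*Given $\tau$ and one admissible lexicon, the sampling version of LANGUAGE LEARNING can be solved for every $O$ in time $(4\tau)^{4D}N^{O(1)}\ln(2/\delta)$.*

Up to constants, $D$ counts the childhoods needed to reach the critical exposure. When $D$ is bounded, polynomial convergence implies polynomial learning. For unrestricted interactions at constant exposure, the time is $N^{O(\log 2\tau)}\ln(2/\delta)$. The algorithm is a random local search and never runs the chain whose convergence is assumed. Since $O$ is arbitrary, convergence under one frequency distribution gives efficient learning under all others.

**Theorem 5.** *Take plain speakers with two signals, $\varepsilon=1/10$, uniform frequencies and $\Delta=n-1$. For large $n$, integer $1\le\kappa\le\sqrt n$ and $n/\kappa\le b\le n\ln n$, there is a family of biases satisfying Theorem 4 with $\tau=\lceil2e^{4\kappa b/n}\rceil$ on which any sampler with $\delta=1/4$ that treats $w$ as a black box needs $(4\tau)^{\Omega(D)}$ evaluations. For circuit-given biases and $b=n$, the time in Theorem 4 cannot be improved to $F(\tau)N^{o(\log\tau)}$ for any computable $F$, unless the randomized Exponential Time Hypothesis fails.*

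## Discussion

The transmission bottleneck is usually viewed as a limit on information. Theorems 1 and 3 show that it also governs computation, and that the relevant quantity is the number of interactions per word. Theorem 4 adds that, when $D$ is bounded, sampling can be hard for a learner holding an admissible lexicon only if evolution is superpolynomially slow under some background.

One may object that learning is trivial with so much exposure. But hold the other parameters fixed, with uniform frequencies, and let the vocabulary grow. A constant fraction of referents is then never mentioned, and another constant fraction is heard only with errors. The learner does not know where the errors are, and a strong bias may overrule the evidence about any word. Theorem 1 still returns the exact optimum over exponentially many lexicons.

One may also object that children do not run our algorithms. We do not claim that they do. The argument from intractability said that no mechanism could do what the model demands, and one mechanism answers it for the models covered here.

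The results have limits. The constants are large and have not been fitted to human vocabularies. We treat one agent type. Theorem 3 uses slowly growing $\Delta$ and leaves fixed $\Delta$ open. Theorem 4 concerns samplers only, and its hypothesis is stronger than convergence without a background. Finally, a global compression bias, such as that of Kirby, Tamariz, Cornish and Smith (2015), links all referents. Theorem 1 then requires exposure of order $\log n$, and we have not shown that the emergence of compositionality scales up. For locally interacting biases, Corollary 2 makes such questions accessible to simulation with a proven error bound.

## References

Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences, 72*.

Chen, Y., & Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

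Chen, Z., Liu, K., & Vigoda, E. (2021). Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. *STOC*.

Dubhashi, D., & Ranjan, D. (1998). Balls and bins: A study in negative dependence. *Random Structures & Algorithms, 13*.

Galanis, A., & Štefankovič, D. (2026). Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

Gottesman, D. (2014). Fault-tolerant quantum computation with constant overhead. *Quantum Information & Computation, 14*.

Griffiths, T. L., & Kalish, M. L. (2007). Language evolution by iterated learning with Bayesian agents. *Cognitive Science, 31*.

Helmuth, T., Perkins, W., & Petti, S. (2023). Approximation algorithms for the random field Ising model. *SIAM Journal on Discrete Mathematics, 37*.

Huang, B., Mohanty, S., Rajaraman, A., & Wu, D. X. (2024). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

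Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

Kirby, S., Dowman, M., & Griffiths, T. L. (2007). Innateness and culture in the evolution of language. *PNAS, 104*.

Kirby, S., Tamariz, M., Cornish, H., & Smith, K. (2015). Compression and communication in the cultural evolution of linguistic structure. *Cognition, 141*.

Kovalev, A. A., & Pryadko, L. P. (2013). Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Physical Review A, 87*.

Rafferty, A. N., Griffiths, T. L., & Klein, D. (2014). Analyzing the rate at which languages lose the influence of a common ancestor. *Cognitive Science, 38*.

Sinclair, A., & Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation, 82*.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science, 47*.

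van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics, 152*.

Woensdregt, M., Spike, M., de Haan, R., Wareham, T., van Rooij, I., & Blokpoel, M. (2021). Why is scaling up models of language evolution hard? *Proceedings of the 43rd Annual Meeting of the Cognitive Science Society*.

Zuidema, W. (2003). How the poverty of the stimulus solves the poverty of the stimulus. *Advances in Neural Information Processing Systems, 15*.

## Supplementary Materials

### Local search

Connectedness and components refer to subgraphs induced in the interaction graph. There are at most $n\Delta^{2j}$ connected sets of size $j$, because each is covered by a walk of $2(j-1)$ steps. Put $\lambda=2q\Delta^2$.

Order each menu cyclically. A *move of radius $k$* is a connected set of at most $k$ referents, with a nonzero cyclic shift for each. The number $M$ of moves is at most $n\lambda^k$, and they can be listed in time $\lambda^kN^{O(1)}$. Lexicons related by a move are *neighbours*.

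*Local search* for a distribution $\nu$ stays put with probability $1/2$. Otherwise it proposes a uniformly random move $x\to x'$ and accepts with probability $\min(1,\nu(x')/\nu(x))$. It is reversible for $\nu$ and has non-negative eigenvalues. As usual, we ignore the exponentially small error of implementing rational probabilities with coin flips.

For a set $A$ of lexicons, define

$$V_\nu(A)=\nu(A)(1-\nu(A)),\qquad \partial_\nu(A)=\sum_{\substack{x\in A,\ x'\notin A\\ \text{neighbours}}}\min(\nu(x),\nu(x')).$$

In stationarity, local search steps from $A$ to its complement with probability $\partial_\nu(A)/(2M)$.

Call a function *local* if it is a product of factors that each read a clique of the interaction graph. All posteriors are local.

**Lemma A.** *Let $f$ be local and let $W$ be a union of components of $\mathrm{diff}(x,x')$. Exchanging the entries of $x$ and $x'$ on $W$ preserves $f(x)f(x')$.*

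*Proof.* A clique meets at most one component. So the two values of each factor are either exchanged or unchanged. ∎

**Lemma B.** *Let $x,x'$ be independent draws from a local distribution $\nu$. Let $\xi$ be the probability that $\mathrm{diff}(x,x')$ has a component larger than $k$. Then $V_\nu(A)\le n\,\partial_\nu(A)+\xi$ for all $A$.*

*Proof.* Order the components by their least elements. For $0\le i\le n$, let $x_i$ be $x$ with the entries of $x'$ on the first $i$ components, or on all of them if there are fewer. Exchanging these components is a probability-preserving involution on pairs, so $x_i$ has distribution $\nu$.

The event $x\in A$, $x'\notin A$ has probability $V_\nu(A)$. If it occurs and all components have size at most $k$, then some $x_{i-1}\in A$ and $x_i\notin A$ are neighbours. The pair $(x_{i-1},x_i)$ equals a given pair $(u,u')$ with probability at most $\min(\nu(u),\nu(u'))$. Sum over $i$ and over pairs. ∎

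**Lemma C.** *Suppose $V_\nu(A)\le n\,\partial_\nu(A)+\xi$ for all $A$. Started from a distribution $\nu'\le e\nu$, local search after $t$ steps is within total variation distance $4e(nM/\sqrt t+\xi)$ of $\nu$.*

*Proof.* Fix a set $F$. Let $h(x)$ be the probability of being in $F$ after $t$ steps from $x$, and let $c$ be a median of $h$ under $\nu$. Let $(X,X')$ be one stationary step. The smaller of $\nu(A)$ and $1-\nu(A)$ is at most $2V_\nu(A)$. Integrating over the level sets of $h$ therefore gives

$$\mathbb E_\nu|h-c|\le 2\int_0^1V_\nu(\{h>u\})\,du\le 2nM\,\mathbb E|h(X)-h(X')|+2\xi .$$

Expanding in eigenfunctions gives

$$\mathbb E(h(X)-h(X'))^2\le2\max_{0\le u\le1}u^{2t}(1-u)\le1/t.$$

Finally, $|\mathbb E_{\nu'}h-\nu(F)|\le e\,\mathbb E_\nu|h-\mathbb E_\nu h|\le2e\,\mathbb E_\nu|h-c|$. ∎

### What a child hears

Write $P_l(s,r)=p(r)P(s\mid r,l)$. Each referent on which $l$ and $x$ differ has a signal belonging to just one of the two entries. Transparency thus gives

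$$\sum_o\sqrt{P_l(o)P_x(o)}=1-\tfrac12\sum_o\left(\sqrt{P_l(o)}-\sqrt{P_x(o)}\right)^2\le e^{-(d/b)|\mathrm{diff}(l,x)|}.\tag{1}$$

For $j$ independent utterances, the left side is raised to the power $j$.

**Lemma D.** *Assume the hypotheses of Theorem 1, with parent $l$, and put $\rho=e^{-d/20}$. A lexicon $y$, possibly inadmissible, can be computed from $O$ in polynomial time with the following property. For each nonempty $W$, except with probability at most $3\rho^{|W|}$:*

1. *$y$ differs from $l$ on fewer than $|W|/3$ referents of $W$;*
2. *$z(W):=\sum_{x:\,\mathrm{diff}(x,l)=W}\mu_O(x)/\mu_O(l)\le\rho^{|W|}$.*

*Proof in case (a).* Judge signal $s$ to be present for $r$ if $(s,r)$ occurs at least $h_r=bp(r)(\sqrt{a_0}+\sqrt{a_1})^2/4$ times. For each pair of entries in a menu, fix a signal that distinguishes them, and let the judgement on that signal choose the winner. Let $y(r)$ be the entry that wins all its comparisons, or any entry if none does. If $y(r)\ne l(r)$, one of at most $q$ specified judgements is wrong.

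Condition on $l$, and fix one judgement for each referent in a set $W'$. Let $X_r$ be the relevant count. Put $c_r=bp(r)a_1$ if the signal is present in $l(r)$, and $c_r=bp(r)a_0$ otherwise. With $t_r=h_r/c_r$, a wrong judgement implies $t_r^{X_r-h_r}\ge1$. The counts are multinomial, so

$$\mathbb E\prod_r t_r^{X_r}\le\exp\sum_r(t_r-1)\mathbb EX_r\le\exp\sum_r(h_r-c_r).$$

We have $h\ln(h/c)-h+c\ge(\sqrt h-\sqrt c)^2$ and $(\sqrt{h_r}-\sqrt{c_r})^2\ge d$. Hence all the chosen judgements are wrong with probability at most $e^{-d|W'|}$. By a union bound, item 1 fails with probability at most $(2q^{1/3}e^{-d/3})^{|W|}\le\rho^{|W|}$.

For item 2, subadditivity of the square root, (1) and Cauchy–Schwarz give

$$\mathbb E\sqrt{z(W)}\le e^{-d|W|}\,\mathbb E\sqrt{q^{|W|}B(W)}\le(qe^{\beta/2-d})^{|W|}.$$

By Markov's inequality, item 2 fails with probability at most $(qe^{\beta/2-d}\rho^{-1/2})^{|W|}\le\rho^{|W|}$.

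*Proof in case (b).* Let $y(r)$ be a most frequent signal for $r$ among those on its menu. Let $c(W)$ be the number of correct utterances about $W$ minus the number of erroneous ones. We have $(1-\varepsilon)/\sqrt3+\varepsilon\sqrt3\le\sqrt3/2$ and $bp(r)\ge4d$. Therefore

$$\mathbb E\,3^{-c(W)/2}\le e^{-(1-\sqrt3/2)4d|W|}\le e^{-d|W|/2}.$$

If $y$ is wrong throughout $W'$, then $c(W')\le0$. So item 1 fails with probability at most $(2e^{-d/6})^{|W|}\le\rho^{|W|}$.

By Markov's inequality, each of the bounds $c(W)\ge d|W|/2$ and $B(W)\le(qe^\beta/\rho)^{|W|}$ fails with probability at most $\rho^{|W|}$. Put $\Lambda=(1-\varepsilon)(|S|-1)/\varepsilon$. We may take $q\le|S|$, so $\Lambda\ge\max(q,e)$. When both bounds hold,

$$z(W)\le B(W)\Lambda^{-c(W)}\le(e^{\beta+1-d/2}/\rho)^{|W|}\le\rho^{|W|}.\qquad∎$$

### Proof of Theorem 1

**Step 1: a good event.** The radius $k$ is chosen in Step 5. Call $W$ *bulky* if it is a subset of a connected set $C$ with $|C|>k$ and $|W|\ge|C|/2$. The exposure condition gives $2\Delta^2\sqrt\rho\le e^{-d/100}\le1/4$. Hence

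$$\sum_{W\text{ bulky}}\rho^{|W|}\le n\sum_{j>k}(2\Delta^2\sqrt\rho)^j\le\sigma:=ne^{-kd/100}.$$

With probability at least $1-3\sigma$, both items of Lemma D hold for all bulky sets. Fix $l$ and $O$ for which they do.

**Step 2: excess trust.** Replace every zero value of a bias factor by a tiny positive rational, and let $f>0$ be the resulting unnormalized posterior. Choose this rational so that the ratio of any inadmissible weight to any admissible weight is at most $q^{-n}\min(\delta/4,\rho^n)$. This takes $\mathrm{poly}(N,\ln(2/\delta))$ bits. The function $f$ is local and has the same maximizers as $\mu_O$. Its normalization is within distance $\delta/4$ of $\mu_O$.

For penalties $\theta_r\ge0$, define the local function

$$f_\theta(x)=f(x)\exp\Big(-\sum_{r:\,x(r)\ne y(r)}\theta_r\Big).$$

Let $\nu_\theta$ be its normalization. Call $\theta$ *balanced* if $\max_r\theta_r\le2\min_r\theta_r$.

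Suppose $\theta$ is balanced, $W$ is bulky and $\mathrm{diff}(u,l)=W$. Within $W$, the lexicon $y$ agrees with $l$ at least twice as often as it disagrees. So $u$ pays at least as much penalty as $l$. It follows that

$$\sum_{u:\,\mathrm{diff}(u,l)=W}\frac{f_\theta(u)}{f_\theta(l)}\le z(W)+\rho^n\le2\rho^{|W|}<1.\tag{2}$$

**Step 3: disagreements stay small.** Call $x$ *stray* if some union $W$ of components of $\mathrm{diff}(x,l)$ is bulky. Exchange $x$ and $l$ on such a $W$, turning $x$ into $x^\circ$ and $l$ into $u$. Lemma A gives

$$f_\theta(x)=f_\theta(x^\circ)\,f_\theta(u)/f_\theta(l).$$

By (2), no maximizer of a balanced $f_\theta$ is stray. For fixed $W$, the pair $(x^\circ,u)$ determines $x$. Summing over these pairs and then over $W$ gives $\nu_\theta(\text{stray})\le2\sigma$.

We claim that *if neither $x$ nor $x'$ is stray, all components of $\mathrm{diff}(x,x')$ have size at most $k$.* Otherwise $\mathrm{diff}(x,l)\cup\mathrm{diff}(x',l)$ has a component $C$ larger than $k$. One of the two sets covers at least half of $C$. Its intersection with $C$ is a bulky union of its own components, a contradiction.

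**Step 4: the maximizer.** Begin with $e^{\theta_r}=1+2^J$ for all $r$. For $j=J,J-1,\dots,-J+1$, lower these values from $1+2^j$ to $1+2^{j-1}$, one referent at a time. All these penalties are balanced, because $1+2^j\le(1+2^{j-1})^2$.

The values of $f$ are rationals of polynomial length. So for some $J=\mathrm{poly}(N,\ln(2/\delta))$, the first objective is maximized by $y$, and every maximizer of the last objective maximizes $f$.

Start at $y$. After each change, move to the best among the current lexicon and its neighbours. We show that this maintains a global maximizer.

Let $x$ maximize $f_\theta$ and let $x'$ maximize $f_{\theta'}$, where only the penalty at $r$ has changed. If $x(r)=x'(r)$, both weights change by the same factor, so $x$ is still a maximizer. Otherwise, exchange the component of $\mathrm{diff}(x,x')$ containing $r$, turning $x$ into $u$ and $x'$ into $u'$. By Step 3, $u$ is a neighbour of $x$. Lemma A and $u(r)=x'(r)$ give

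$$f_\theta(x)f_{\theta'}(x')=f_\theta(u')f_{\theta'}(u).$$

Since $f_\theta(u')\le f_\theta(x)$, the neighbour $u$ maximizes $f_{\theta'}$.

**Step 5: the sampler and the running time.** Let $\nu_i$ use the uniform penalty $i\ln(1+1/n)$. Then $\nu_{i+1}\le e\nu_i$. Choose $I=\mathrm{poly}(N,\ln(2/\delta))$, at least 1, with $\nu_I(y)\ge1-\delta/4$. Starting from $y$, run $t$ steps of local search for each of $\nu_{I-1},\dots,\nu_0$.

By Step 3, Lemma B applies to every $\nu_i$ with $\xi\le4\sigma$. Markov kernels do not increase total variation distance, so the errors from Lemma C add. The output is within

$$\delta/2+4eI\,(nM/\sqrt t+4\sigma)$$

of $\mu_O$. Take

$$k=\left\lceil\frac{100}{d}\ln\frac{200In}{\delta}\right\rceil,\qquad t=\left\lceil(50InM/\delta)^2\right\rceil.$$

Then the error is at most $\delta$, and the good event fails with probability at most $3\sigma\le\delta$. Since $\ln\lambda\le d/100+\ln q$,

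$$M\le n\lambda^k\le n\lambda\,(200In/\delta)^{1+100(\ln q)/d}.$$

Both algorithms run in time polynomial in this quantity and $N/\delta$. Neither uses $l$. ∎

### Proof of Corollary 2

Run Theorem 1 for each child with tolerance $\delta/(2K)$. In case (i), every parent in the ideal process is distributed according to the bias, because a posterior sample averaged over data from the prior has the prior distribution. Its misfit is therefore 0. In case (ii), every admissible parent has misfit at most $\beta$.

For samplers, couple the simulation with the ideal process until they first differ. Each child causes a first difference with probability at most $\delta/K$. For maximizers, sum the probabilities of a first incorrect output. ∎

### Proof of Theorem 3

Unless NP = RP, no randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with constant probability (Valiant & Vazirani, 1986). Replace each variable by a cycle of copies linked by implications. This preserves uniqueness and makes each variable occur in at most three clauses. Let $v$ be the resulting number of variables.

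We hide the solution by parity sharing, as in Ishai, Sahai and Wagner (2003). Give each variable a group of $h=\max(50,\lceil\ln^2(10v)\rceil)$ referents, so $n=vh$. The signals are 0 and 1, and the variable's value is the parity of its group. Each clause gives a factor equal to 1 if it is satisfied and 0 otherwise. We can take $\Delta=7h$.

Put $b=\lfloor(n/4)\ln h\rfloor$. With $a_1=0.9$ and $a_0=0.1$, the exposure is $d=b/(10n)\ge\ln(2\Delta)/100$.

Each referent goes unmentioned with probability $(1-1/n)^b\ge h^{-1/2}$. Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998). So all referents of a given group are mentioned with probability at most

$$(1-h^{-1/2})^h\le e^{-\sqrt h}\le1/(10v).$$

With probability at least $9/10$, every group therefore has an unmentioned referent. In that case, the mentioned entries of a parent drawn from the bias are independent uniform bits.

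Data generated from a uniformly random lexicon are thus within total variation distance $1/10$ of genuine data. An algorithm that finds an admissible lexicon with probability $1/2$ on genuine data does so with probability at least $2/5$ on these. The parities of that lexicon satisfy the formula. ∎

### Proof of Theorem 4

Write $V_O,\partial_O$ for $V_{\mu_O},\partial_{\mu_O}$, and $OU$ for concatenation. Draw a lexicon $l$ from $\mu_O$ and let it produce further utterances $U$. As $U$ grows, posterior probabilities are martingales. Since the minimum is concave, $\partial_{OU}(A)$ is a supermartingale.

**Step 1: uncertainty disappears slowly.** By symmetry, assume $\mu_O(A)\le1/2$. In the stationary chain with background $O$, the probability of starting in $A$ and being outside it at generation $\tau$ is at least $\mu_O(A)/4$. This is at most $\tau$ times the probability of stepping out of $A$ in one generation.

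Given the $b$ utterances between them, parent and child are independent draws from $\mu_{OU}$. So the one-generation probability equals $\mathbb EV_{OU}(A)$, and $V_O(A)\le4\tau\,\mathbb EV_{OU}(A)$. Applying this $D$ times,

$$V_O(A)\le(4\tau)^D\,\mathbb EV_{OU}(A)\qquad\text{for }|U|=Db.\tag{3}$$

**Step 2: the remaining uncertainty is local.** Let $x,x'$ be independent draws from $\nu=\mu_{OU}$, with $|U|=Db$. Fix a connected set $C$ and a shift $v$ that is nonzero exactly on $C$. Put

$$\alpha_v=\sum_x\sqrt{\nu(x)\nu(x+v)}\le1.$$

If $C$ is a component of $\mathrm{diff}(x,x')$ and $x'=x+v$ on $C$, Lemma A gives

$$\nu(x)\nu(x')=\sqrt{\nu(x)\nu(x+v)}\,\sqrt{\nu(x')\nu(x'-v)}.$$

This event therefore has probability at most $\alpha_v\alpha_{-v}\le\alpha_v$. By Bayes' rule and (1),

$$\mathbb E\alpha_v=\sum_x\sqrt{\mu_O(x)\mu_O(x+v)}\sum_U\sqrt{P_x(U)P_{x+v}(U)}\le e^{-Dd|C|}\le\lambda^{-2|C|}.$$

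Averaged over $U$, a component larger than $k$ has probability at most $n\sum_{j>k}(q\Delta^2/\lambda^2)^j\le n\lambda^{-k}$. Put $\Gamma=n(4\tau)^D$. Lemma B, (3) and the supermartingale property give, for every $O$ and $A$,

$$V_O(A)\le\Gamma\left(\partial_O(A)+\lambda^{-k}\right).\tag{4}$$

**Step 3: removing the additive error.** Take the least $k$ with $\lambda^k\ge8\Gamma/\eta$. Suppose $0<\mu_O(A)\le1/2$. Let $u_j$ be the posterior probability of $A$ after $j$ further utterances. Stop successfully at the first $j\ge0$ with $u_j>\eta/2$. Give up if this has not happened by $j=J$.

One utterance multiplies $u_j$ by at most $1/\eta$. So at success its value $u$ lies in $(\eta/2,1/2]$, and the value of $V$ is at least $u/2>\eta/4$. By (4), the value of $\partial$ is then at least $u/(4\Gamma)$. Optional stopping gives

$$\partial_O(A)\ge\frac{\mathbb E[u\,\mathbf 1_{\text{success}}]}{4\Gamma}=\frac{\Pr(l\in A,\ \text{success})}{4\Gamma}.$$

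If $l\in A$ and we give up, the posterior odds against $l$ after $J$ utterances are at least 1. Apply Markov's inequality to the square root of these odds. By (1), given $l$, the event has probability at most

$$\sum_{x\ne l}\sqrt{\mu_O(x)/\mu_O(l)}\;e^{-Jd/b},$$

which is at most $1/2$ for large $J$. Hence $\partial_O(A)\ge\mu_O(A)/(8\Gamma)$.

**Step 4: mixing.** In stationarity, local search for $\mu_O$ leaves any set of probability at most $1/2$ with conditional probability at least $\Phi=1/(16\Gamma M)$. A lazy reversible chain with this property is within distance $\delta$ of stationarity, from any start, after $2\Phi^{-2}\ln(1/(\delta\mu_{\min}))$ steps (Sinclair & Jerrum, 1989). Here $\mu_{\min}$ is the least positive posterior probability, so $\ln(1/\mu_{\min})=N^{O(1)}$. Since $M\le n\lambda^k\le8n\lambda\Gamma/\eta$, the stated time bound follows. ∎

### Proof of Theorem 5

Identify a lexicon with the set of referents that have signal 1. Consider any bias supported on sets of size at most $\kappa$. For lexicons differing on $j$ referents, the left side of (1) equals $1-0.4j/n\ge e^{-j/n}$.

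Fix any background $O$, and put $\Pr(U)=\sum_l\mu_O(l)P_l(U)$. By Cauchy–Schwarz, a parent $l$ has child $x$ with probability

$$\mu_O(x)\sum_U\frac{P_l(U)P_x(U)}{\Pr(U)}\ \ge\ \mu_O(x)\Big(\sum_U\sqrt{P_l(U)P_x(U)}\Big)^2\ \ge\ \mu_O(x)\,e^{-4\kappa b/n}.$$

Each generation thus restarts from $\mu_O$ with probability at least $e^{-4\kappa b/n}$. The chain converges in $\tau=\lceil2e^{4\kappa b/n}\rceil$ generations.

Now let the bias be uniform on the empty set and one hidden, uniformly random set of size $\kappa$. Supply the empty set as the admissible lexicon, with no data. The sampler must return the hidden set with probability at least $1/4$. With $Q$ evaluations it does so with probability at most $(Q+1)/\binom n\kappa$. So $Q\ge n^{\kappa/2}/4-1$.

In the stated range, $D=O((n/b)\ln n)$ and $\ln(4\tau)=O(\kappa b/n)$. Hence $D\ln(4\tau)=O(\kappa\ln n)$, which proves the first claim.

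For the second, take $b=n$ and let the bias be uniform on the empty set and the $\kappa$-cliques of a given graph. If a clique exists, the sampler finds one with probability at least $1/4$. Since $\ln\tau=\Theta(\kappa)$, time $F(\tau)N^{o(\log\tau)}$ would solve $\kappa$-CLIQUE in randomized time $F'(\kappa)n^{o(\kappa)}$. By the reduction of Chen, Huang, Kanj and Xia (2006), this contradicts the randomized Exponential Time Hypothesis. ∎
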